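# On the Information Carried by a Wavelet Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet ridge analysis is known to recover a slowly modulated oscillation approximately. It is shown here that a ridge can determine a signal exactly, however strong the modulation. Three results are proved for the generalized Morse wavelets with $\gamma>1$, whose transforms are not holomorphic. First, if the spectrum of a nonzero signal vanishes near zero frequency, then the zeros of its transform are isolated. The values along any arc therefore determine such a signal. Second, a bandpass signal of finite energy is recovered stably from the values along any scale curve in a compact range of scales, even if the curve jumps or is missing for a fixed fraction of the time. Third, among signals with discrete spectrum, which include all periodic signals of zero mean, the location of one non-horizontal ridge arc determines the analytic signal up to a constant factor. No transform values are needed. For these signals, amplitude and phase ridges never share a non-horizontal arc. Examples show that the first result needs its spectral condition when $\gamma>3/2$, and that the third is false when $\gamma=1$.

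## I. Introduction

This paper asks how much of a signal is retained by a ridge of its analytic wavelet transform (AWT). The idea that the transform restricted to its ridges can stand in for the signal goes back to Delprat et al. [2], and it underlies the reconstruction algorithms of Carmona, Hwang, and Torrésani [3], [4]. Its support has been asymptotic and numerical. Lilly and Olhede [1] computed the bias of the ridge-based estimate as a series in the strength of the modulation. Later guarantees for synchrosqueezing [5] and for ridges in noise [6] are also approximate. These results leave open whether the bias is a loss of information or a distortion that can be undone.

An exact answer is classical in one case. With a Cauchy wavelet the transform is a weighted holomorphic function, so its values on any arc determine it. Holighaus et al. [7] showed that only the Cauchy wavelets and their chirped versions give holomorphic transforms. For other wavelets, real analyticity is not enough, because a nonzero real-analytic function of two variables can vanish on a curve.

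Related questions have been studied for zero crossings. Yuille and Poggio [8] and Curtis and Oppenheim [9] obtained uniqueness under genericity or irreducibility conditions. Meyer [10] found distinct periodic signals with the same zero crossings at every scale, while Allen and Kon [11] proved uniqueness for exponentially decaying signals on the line. Speckbacher [12] studied sampling along curves for the short-time Fourier transform. We know of no exact uniqueness theorem for a ridge of a non-holomorphic AWT.

Our purpose is to supply such theorems. For generalized Morse wavelets with $\gamma>1$, we show that the *values* on an arc determine any signal with a spectral gap at zero frequency. For bandpass signals and ridges that persist in a compact range of scales, the recovery is stable. We also show that the *shape* of a non-horizontal ridge arc determines any analytic signal with discrete spectrum, up to a constant. None of these results assumes slow modulation, a single component, or a generic signal.

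Section II gives the background. Section III treats the values along a curve, Section IV their stable inversion, and Section V the shape of the ridge. Section VI gives counterexamples, and a discussion follows. The proofs are in the appendices.

## II. Background

### A. Oscillatory Signals

A signal is a real tempered distribution $x(t)$ with Fourier transform $X(\omega)$. Its analytic signal $x_+$ has Fourier transform $2X$ at positive frequencies and zero at negative frequencies. Besides signals of finite energy, we use two classes.

**Definition 2.1 (Spectral Gap).** A signal has a *spectral gap* if $X$ vanishes on some neighborhood of $\omega=0$.

**Definition 2.2 (Discrete Spectrum).** A nonzero signal has *discrete spectrum* if $x=\Re x_+$ with

$$
x_+(t)=\sum_{k\ge0}x_ke^{i\omega_kt},\qquad x_k\ne0,\qquad 0<\omega_0<\omega_1<\cdots. \tag{1}
$$

Here the frequencies are finite in number or tend to infinity, and $\sum|x_k|(1+\omega_k)^{-p}<\infty$ for some $p$.

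The second class contains every nonzero periodic signal of zero mean. In particular it contains the periodic interpolant that is implicitly analyzed when the AWT of a finite record is computed by the fast Fourier transform.

### B. The Analytic Wavelet Transform

Let $\psi$ be a wavelet whose Fourier transform $\Psi$ is real and vanishes for $\omega<0$. As in [1], the AWT is

$$
W_x(t,s)=\frac1{2\pi}\int_0^\infty\Psi(s\omega)X(\omega)e^{i\omega t}\,d\omega,\qquad (t,s)\in\mathbb H\equiv\mathbb R\times(0,\infty). \tag{2}
$$

For a signal with a spectral gap, the integral is read as a distributional pairing. The generalized Morse wavelets [13] are

$$
\Psi(\omega)=a_{\beta,\gamma}\,\omega^\beta e^{-\omega^\gamma},\qquad \omega>0,\quad\beta,\gamma>0. \tag{3}
$$

They have peak frequency $\omega_\psi=(\beta/\gamma)^{1/\gamma}$ and duration $P=\sqrt{\beta\gamma}$, and are normalized by $\Psi(\omega_\psi)=2$. The choice $\gamma=1$ gives the Cauchy wavelets, and $\gamma=3$ is the one favored in [1]. Our first two theorems apply to a wider class.

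**Definition 2.3 (Sectorial Wavelets).** The wavelet is *sectorial* if $\Psi=e^{-\phi}$ on $(0,\infty)$, where $\phi$ is holomorphic in some sector $|\arg w|<\theta$. We also require that $\phi(w)/w^\gamma\to b$ as $w\to\infty$ in that sector, for some $b>0$ and $\gamma>1$.

Every Morse wavelet with $\gamma>1$ is sectorial. So is the positive-frequency part of the Morlet wavelet.

### C. Wavelet Ridges

**Definition 2.4 (Ridge Points).** At an *amplitude ridge point* or a *phase ridge point* one has $W_x\neq0$ and, respectively,

$$
\frac{\partial}{\partial s}\ln|W_x|=0
\qquad\text{or}\qquad
\frac{\partial}{\partial t}\arg W_x=\frac{\omega_\psi}{s}. \tag{4}
$$

The definitions in [1] add a sign condition to select maxima. Our uniqueness theorems use only (4), so they hold with or without it. A *ridge arc* is an arc of ridge points of one type. It is *horizontal* if $s$ is constant on it. The *ridge-based estimate* along a ridge $s(t)$ is $\widehat x_+(t)=W_x(t,s(t))$.

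### D. Outstanding Questions

The bias analysis of [1] suggests three questions.

1. Do $s(t)$ and $\widehat x_+(t)$ together determine the signal?
2. If so, can the bias be removed stably?
3. How much does $s(t)$ determine by itself, and can the two types of ridge coincide?

We take these in order.

## III. Values of the Transform Along a Curve

### A. Theorem

**Theorem 1 (The AWT Identity Theorem).** *Let $\psi$ be sectorial, and let $x$ be a nonzero signal with a spectral gap. Then the zeros of $W_x$ have no accumulation point in $\mathbb H$. Consequently, two signals with spectral gaps are equal if their transforms agree on an arc, or on any set with an accumulation point in $\mathbb H$.*

*Proof.* See Appendix A. We treat a special case here to show the mechanism. Let $x_+=\sum_{k=0}^nx_ke^{i(k_0+k)t}$ with $k_0\geq1$, $n\ge1$, and $x_0\ne0$. The zeros of $W_x$ at scale $s$ correspond to roots of

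$$
p_s(\zeta)=\sum_{k=0}^nx_k\frac{\Psi(s(k_0+k))}{\Psi(sk_0)}\zeta^k
$$

on the unit circle. Such a root is shared with the reflected polynomial $\zeta^n\overline{p_s(1/\bar\zeta)}$. The Sylvester determinant of the two polynomials is real analytic in $s$. Since $p_s\to x_0$ as $s\to\infty$, its modulus tends to $|x_0|^{2n}$. Hence only a discrete set of scales carries zeros, and each carries finitely many per period. ∎

### B. Comments and Interpretation

In complex time, the zeros of an AWT drift toward the lower half-plane as the scale grows, at a rate set by the lowest frequency present. A real curve of zeros would continue to a complex curve equal to its own mirror image. That curve would have to drift both downward and upward.

For a general spectrum the zeros are infinitely many and may collide, so they cannot be followed one at a time. The proof instead constructs many complex curves on which the transform does *not* vanish, and uses them as barriers. These curves come from the expansion in the AWT representation theorem of [1], applied at selected complex times and carried to an order that grows with the scale.

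By linearity, only the difference of two signals needs a gap. Thus *any* finite-energy signal is determined by its transform on one arc together with its spectrum on an arbitrarily small neighborhood of zero frequency.

## IV. Removal of the Ridge Bias

### A. Theorem

Recovery from a bounded arc cannot be stable, since the signal may be concentrated at distant times. It becomes stable for bandpass signals when the ridge persists. Call a measurable set $E\subset\mathbb R$ *$(T,\eta)$-thick* if it occupies at least a fraction $\eta>0$ of each interval $[nT,(n+1)T]$, $n\in\mathbb Z$.

**Theorem 2 (The Ridge Inversion Theorem).** *Let $\psi$ be sectorial. Fix compact intervals $\Omega,S\subset(0,\infty)$ and numbers $T,\eta>0$. There are constants $0<c\le C$ such that, for every $x_+\in L^2$ with spectrum in $\Omega$ and every $(T,\eta)$-thick set $E$,*

$$
c^2\|x_+\|^2\le\int_E\min_{s\in S}|W_x(t,s)|^2dt\le\int_{\mathbb R}\max_{s\in S}|W_x(t,s)|^2dt\le C^2\|x_+\|^2. \tag{5}
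$$

*Suppose further that $\psi$ is a Morse wavelet with $\gamma>1$ and $P\ge2B>0$, and that for some $\omega_c>0$*

$$
\Omega=\omega_c\Big[1-\frac BP,1+\frac BP\Big],\qquad S=\frac{\omega_\psi}{\omega_c}\Big[1-\frac BP,1+\frac BP\Big],\qquad T=\frac P{\omega_c}. \tag{6}
$$

*Then $c$ and $C$ can be chosen to depend only on $\gamma$, $B$, and $\eta$.*

*Proof.* See Appendix B. ∎

When $S$ is a single point, (5) reduces to the Logvinenko–Sereda theorem; see [14]. The new feature is the minimum over scale inside the integral. Even the least favorable choice of scale at each instant retains a fixed fraction of the energy.

### B. Exact Reconstruction

Let $s:E\to S$ be any measurable function. On the space of $x_+\in L^2$ with spectrum in $\Omega$, define the linear operator $\mathcal Tx_+(t)=W_x(t,s(t))$, with values in $L^2(E)$. By (5), $c^2\le\mathcal T^*\mathcal T\le C^2$. Hence the Landweber iteration

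$$
x^{(0)}=0,\qquad x^{(n+1)}=x^{(n)}+C^{-2}\mathcal T^*\big(\widehat x_+-\mathcal Tx^{(n)}\big),
$$

applied to $\widehat x_+=\mathcal Tx_+$, satisfies

$$
\|x^{(n)}-x_+\|\le(1-c^2/C^2)^n\|x_+\|.
$$

The whole bias is removed, whether or not its expansion in [1] converges. If the data contain an error $e\in L^2(E)$, the limit differs from $x_+$ by at most $\|e\|/c$.

The constants do not depend on the curve. The ridge may therefore break, jump between components, or be selected using the noisy data. In the setting (6), the constants also do not deteriorate as the wavelet lengthens.

## V. The Shape of a Ridge

### A. Theorem

We now discard the transform values and keep only the location of the ridge.

**Theorem 3 (The Ridge Shape Theorem).** *Let $\psi$ be a Morse wavelet with $\gamma>1$, and let $x$ and $\tilde x$ have discrete spectrum. Let $(t_n,s_n)$ be a sequence that converges in $\mathbb H$, with all the $s_n$ distinct.*

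*(i) If these points are amplitude ridge points of both signals, or phase ridge points of both signals, then $\tilde x_+$ is a complex constant times $x_+$.*

*(ii) They cannot all be amplitude ridge points of $x$ and also phase ridge points of $\tilde x$. This includes the case $\tilde x=x$.*

*Proof.* See Appendix C. ∎

Every non-horizontal arc contains such a sequence.

### B. Comments and Interpretation

The true instantaneous frequency does not determine an analytic signal. Multiplying (1) by a positive trigonometric polynomial with frequencies below $\omega_0$ changes the amplitude and leaves the phase alone. The ridge is a biased estimate of the instantaneous frequency, and [1] shows that its bias involves the amplitude modulation. Theorem 3 shows that, for discrete spectra, this dependence loses nothing but a constant factor.

The reason is a difference between two rates of decay. In the variable $\tau=s^\gamma$, the signal enters the ridge equation through exponentials, while the factor $\omega_\psi/s$ enters as a power. Continued to large scales, the ridge approaches a complex line at an algebraic rate. If two different signals shared a ridge, the power could be eliminated between their equations, and the approach would be exponential.

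It was found in [1] that the two types of ridge differ at second perturbation order. It was noted in [7] that they coincide identically only for wavelets of Cauchy type. Part (ii) excludes coincidence on a non-horizontal arc for each individual signal with discrete spectrum.

Horizontal arcs must be excluded. Take two nearby tones and the scale $s$ with $2(\omega_\psi/s)^\gamma=\omega_0^\gamma+\omega_1^\gamma$. If $|x_0|\Psi(s\omega_0)=|x_1|\Psi(s\omega_1)$, then (17) below gives an amplitude ridge at that constant scale near each beat maximum. A pure tone has the same ridge.

## VI. Limits of the Theory

### A. Theorem

**Theorem 4 (Two Counterexamples).** *Let $\psi$ be a Morse wavelet with any $\beta>0$.*

*(i) Let $\gamma>3/2$. For every $n$ there is a nonzero finite-energy signal, with $X(\omega)=O(|\omega|^n)$ at zero frequency, whose transform vanishes on the whole curve $t=c(1+s^\gamma)^{1/\gamma}$ for some $c>0$.*

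*(ii) Let $\gamma=1$. There are periodic signals of zero mean whose analytic signals are not proportional and which share a non-horizontal amplitude ridge arc. Along it both transform magnitudes have nondegenerate maxima in scale.*

*Proof.* See Appendix D. ∎

### B. Implications for Choice of Wavelet

By part (i), when $\gamma>3/2$ the gap in Theorem 1 cannot be replaced by vanishing of the spectrum to any finite order. The theorem therefore does not follow from real analyticity alone.

The Cauchy wavelets are exceptional in two opposite ways. Their values on an arc determine a finite-energy signal with no gap assumption, but their ridge shapes do not determine even periodic signals. For periodic signals of zero mean, every $\gamma>1$ gives both kinds of uniqueness. In particular, the $\gamma=3$ wavelets favored in [1] for their small bias have both.

## VII. Discussion

For sectorial wavelets and signals with a spectral gap, the bias of ridge analysis is an invertible distortion. For bandpass signals and persistent ridges it can be inverted stably. For Morse wavelets with $\gamma>1$ and discrete spectra, a non-horizontal ridge arc by itself identifies the analytic signal up to a constant.

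Three matters remain open. The constant $c$ in Theorem 2 is obtained by compactness, and we give no numerical bound for it. We do not know whether the gap in Theorem 1 is needed for Morse wavelets with $1<\gamma\le3/2$. Finally, Theorem 3 carries no stability estimate, and we do not know whether it extends to continuous spectra with a gap.

## Appendix A. Proof of the AWT Identity Theorem

Notation introduced in an appendix is local to it. We use standard facts about complex analytic sets [17]. One is the maximum principle: if a compact subset of an analytic curve carries an upper semicontinuous function that is plurisubharmonic near its relative interior, the maximum is attained on its relative boundary.

Several devices below are borrowed. Expansion about a maximum point is in the spirit of Wiman–Valiron theory [18], and contact with paraboloids is used as in [19]. Lemma 2 adapts the Hartogs–Rosenthal argument [20]. The motion of zeros along characteristics appears, for random polynomials under heat flow, in [21].

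### A. Complex Time and Scale

Suppose the zeros accumulate at $(t_0,s_0)\in\mathbb H$. By rescaling, assume that $b=1$ and that the least positive frequency in the support of $X$ is $1$. Decrease $\theta$ so that $\gamma\theta\le\pi/3$.

Let $\nu$ be the positive-frequency part of $X/2\pi$, regarded as a distribution in $\xi=\omega-1$. Its support lies in $[0,\infty)$ and contains $0$. Since it is tempered, there is an integer $p$ with

$$
|\langle\nu,\varphi\rangle|\le C\max_{j\le p}\sup_{\xi\ge0}(1+\xi)^p|\varphi^{(j)}(\xi)|. \tag{7}
$$

Put $\tau=s^\gamma$, $z=t+i\gamma\tau$, and $q_s(\xi)=\phi(s(1+\xi))-\tau(1+\gamma\xi)$. Then

$$
W_x(t,s)=e^{it-\tau}F(z,s),\qquad F(z,s)\equiv\langle\nu,e^{i\xi z-q_s(\xi)}\rangle. \tag{8}
$$

Because $\gamma>1$, this is holomorphic for $t\in\mathbb C$ and $|\arg s|<\theta$. It is not identically zero, since $\Psi$ has no zeros on $(0,\infty)$.

Let $\Sigma$ be the closed sector $|\arg(s-s_0/2)|\le\theta/2$, on which $\Re\tau\ge|\tau|/2$. Fix $A\ge1$ and let $\Sigma_R=\{s\in\Sigma:|\tau|\le AR\}$. All $o(\cdot)$ terms refer to $R\to\infty$ and are uniform in the remaining variables.

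For every $\delta>0$ we have $|\phi(w)-w^\gamma|\le\delta|w|^\gamma+C_\delta$ when $|\arg w|\le3\theta/4$ and $|w|\ge s_0/4$. Hence, for a small fixed $r_0>0$ and $s\in\Sigma_R$,

$$
q_s(\xi)=\tau[(1+\xi)^\gamma-1-\gamma\xi]+o(R),\qquad |\xi|\le4r_0. \tag{9}
$$

Using $(1+\xi)^\gamma\ge1+\gamma\xi$ and Cauchy's estimates, we also have

$$
\Re q_s(\xi)\ge-o(R)(1+\xi),\qquad |q_s^{(j)}(\xi)|\le C_jR(1+\xi)^\gamma,\qquad\xi\ge0. \tag{10}
$$

By (9), there is $C_0\ge1$ with $|q_s''|\le C_0R$ on $|\xi|\le2r_0$. Moreover, $q_s$ and $q_s'$ are $o(R)$ at points $\xi=o(1)$.

### B. Contact Points

Let $f(z)=\langle\nu,e^{i\xi z}\rangle$. By (7), $f(z+i)/(z+i)^p$ is bounded in the upper half-plane. We apply the Ahlfors–Heins theorem [16, Chs. 6–7] to this function. It states that for a nonzero bounded holomorphic function $g$ on the upper half-plane there is $\mu\ge0$ such that $|g(z)|\le Ce^{-\mu\Im z}$ and

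$$
R^{-1}\ln|g(Re^{i\vartheta})|\to-\mu\sin\vartheta\quad\text{for almost every }\vartheta\in(0,\pi).
$$

Here $\mu=0$, since otherwise the Paley–Wiener theorem would place the support of $\nu$ in $[\mu,\infty)$. Thus

$$
\ln|f(i+R\zeta)|=o(R)\quad\text{for each }\zeta\text{ in a dense subset of the upper half-plane}. \tag{11}
$$

Fix a compact set $\mathcal K\subset\{\Im a\ge2y_0\}$, where $y_0>0$. Put

$$
\epsilon=\tfrac1{16}e^{-2C_0-2},\qquad\lambda=\epsilon/R.
$$

For $a\in\mathcal K$, let $z_a$ be any maximizer of $\ln|f(z)|-\lambda|z-Ra|^2$ over $\Im z\ge1$. Applying (11) on arbitrarily fine finite nets shows that the maximum is at least $-o(R)$, uniformly in $a$. Since $f$ grows at most polynomially,

$$
z_a=Ra+o(R),\qquad |f(z_a)|\ge e^{-o(R)}. \tag{12}
$$

Define $\xi_a=-2i\lambda\,\overline{(z_a-Ra)}$, which is $o(1)$, and the demodulated signal

$$
G_a(w)=f(z_a+w)e^{-i\xi_aw}/f(z_a).
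$$

For large $R$, the maximum property gives

$$
G_a(0)=1,\qquad |G_a(w)|\le e^{\lambda|w|^2}\quad\text{for }|w|\le y_0R. \tag{13}
$$

The derivatives $G_a^{(n)}(0)$ are complex-time counterparts of the instantaneous modulation functions of [1].

### C. Curves Free of Zeros

Put $\ell_a(z,s)=z-z_a+iq_s'(\xi_a)$.

**Lemma 1.** *For large $R$, all $s\in\Sigma_R$, all $a,a'\in\mathcal K$, and all choices of maximizers:*

*(i) $\ell_a(z,s)=z-Ra+o(R)$;*

*(ii) $|\ell_a(z,s)-\ell_{a'}(z,s)|\ge R|a-a'|/22$;*

*(iii) $F(z,s)\ne0$ whenever $\ell_a(z,s)=0$.*

*Proof.* Part (i) follows from (9) and (12).

For (ii), let $d=|z_a-z_{a'}|$. We first show that $R|a-a'|\le11d$. If $d\ge y_0R/2$, this follows from (12). Otherwise take $d<\rho\le y_0R/2$ and set

$$
g_a(z_a+w)=\lambda|w|^2-\ln|G_a(w)|\ge0.
$$

Since $\ln|G_a|$ is subharmonic and vanishes at $0$, the integral of $g_a$ over the disk $D(z_a,\rho)$ is at most $\pi\lambda\rho^4/2$. That disk lies in $D(z_{a'},2\rho)$, so the integral of $g_{a'}$ over it is at most $8\pi\lambda\rho^4$.

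Up to an additive constant, $g_a(z)=\lambda|z-Ra|^2-\ln|f(z)|$. Hence $g_a-g_{a'}$ is affine, with gradient of length $2\lambda R|a-a'|$. It follows that

$$
\tfrac83\lambda R|a-a'|\rho^3\le\int_{D(z_a,\rho)}|g_a-g_{a'}|\le\tfrac{17}2\pi\lambda\rho^4.
$$

Letting $\rho\downarrow d$ proves the claim. Consequently $|\xi_a-\xi_{a'}|\le24\lambda d$, and

$$
|q_s'(\xi_a)-q_s'(\xi_{a'})|\le24C_0\epsilon d\le d/2.
$$

Thus $|\ell_a-\ell_{a'}|\ge d/2$, which gives (ii).

For (iii), put $Q(\eta)=q_s(\xi_a+\eta)-q_s(\xi_a)-\eta q_s'(\xi_a)$. When $\ell_a=0$,

$$
F(z,s)=e^{\xi_aq_s'(\xi_a)-q_s(\xi_a)}\big\langle\nu,e^{i\xi z_a}e^{-Q(\xi-\xi_a)}\big\rangle. \tag{14}
$$

We have $|Q(\eta)|\le C_0R|\eta|^2$ for $|\eta|\le r_0$. The Taylor coefficients $d_n$ of $e^{-Q}$ therefore satisfy $d_0=1$ and

$$
|d_n|\le\rho^{-n}e^{C_0R\rho^2},\qquad0<\rho\le r_0. \tag{15}
$$

Fix $r>0$ so small that $2r\sqrt{C_0}\le\min(r_0,y_0\sqrt\epsilon)$ and $24C_0r\le y_0$. Truncate the Taylor series at $N=\lfloor4C_0r^2R\rfloor$. The polynomial contributes

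$$
f(z_a)\sum_{n=0}^N(-i)^nd_nG_a^{(n)}(0)
$$

to the pairing in (14). For $1\le n\le N$, use (15) with $\rho=\sqrt{n/R}$, and apply Cauchy's estimate to (13) with radius $\sqrt{n/\lambda}$. Both radii are allowed by the choice of $r$. We obtain

$$
|d_nG_a^{(n)}(0)|\le(R/n)^{n/2}e^{C_0n}\,(n\lambda)^{n/2}e^n=4^{-n}.
$$

So the polynomial contributes at least $\frac23|f(z_a)|$ in modulus.

Let $\mathcal E(\eta)$ be $e^{-Q(\eta)}$ minus the polynomial. We bound the first $p$ derivatives of $e^{i\xi z_a}\mathcal E(\xi-\xi_a)$, and the function itself, on two ranges.

- *The range $0\le\xi\le r/4$.* By (15) with $\rho=r$, we have $|\mathcal E|\le2^{-N}e^{C_0r^2R}\le2e^{-C_0r^2R}$ on $|\eta|\le r/2$. Cauchy's estimates give the bound $R^Ce^{-C_0r^2R}$.

- *The range $\xi\ge r/4$.* At complex points within $r/8$ of $\xi-\xi_a$ we have $|\eta|\le2\xi$. There the polynomial is at most
$$
(N+1)e^{C_0r^2R+2N\xi/r}\le(N+1)e^{12C_0rR\xi}\le(N+1)e^{y_0R\xi/2}.
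$$
By (10), also $|e^{-Q(\xi-\xi_a)}|\le e^{y_0R\xi/2}$ for large $R$, and each derivative costs a fixed power of $R(1+\xi)$. Since $|e^{i\xi z_a}|\le e^{-y_0R\xi}$, we get the bound $[R(1+\xi)]^Ce^{-y_0R\xi/2}$.

By (7), the remainder contributes $O(e^{-c_1R})$ for a fixed $c_1>0$. By (12), this is $o(|f(z_a)|)$. Hence (14) is nonzero. ∎

### D. Approximation on the Zero Set

Let $Z_R=\{(z,s):s\in\Sigma_R,\ F(z,s)=0\}$.

**Lemma 2.** *Let $\Phi$ be smooth with compact support in the upper half-plane. For large $R$ there is a function $H_R$, holomorphic near $Z_R$, with*

$$
\sup_{Z_R}|H_R(z,s)-\Phi(z/R)|=o(1).
$$

*Proof.* Take $\mathcal K=\operatorname{supp}\Phi$. Choose $z_a$ measurably, for example as the lexicographically least maximizer. With $dA$ denoting area, define

$$
H_R(z,s)=\frac R\pi\int_{\mathcal K}\frac{\bar\partial\Phi(a)}{\ell_a(z,s)}\,dA(a).
$$

For fixed $R$, the set of all pairs $(a,z_a)$, with every maximizer included, is compact. By Lemma 1(iii), the denominators are therefore bounded away from zero near each point of $Z_R$. So $H_R$ is holomorphic there.

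Compare this with the Cauchy–Pompeiu formula

$$
\Phi(z/R)=\frac1\pi\int_{\mathcal K}\frac{\bar\partial\Phi(a)}{z/R-a}\,dA(a).
$$

Outside the disk $|a-z/R|<\delta$, the integrands differ by $o(1)$, by Lemma 1(i). By Lemma 1(ii), the set where $R/|\ell_a|>v$ has area at most $Cv^{-2}$. The disk thus contributes at most

$$
C\int_0^\infty\min(\delta^2,v^{-2})\,dv=2C\delta
$$

to either integral. Let $R\to\infty$ and then $\delta\to0$. ∎

### E. Conclusion

The real zeros of $W_x$ are common zeros of the holomorphic functions $W_x(t,s)$ and $\overline{W_x(\bar t,\bar s)}$. Since they accumulate, the common zero set contains an analytic curve $V$ through $(t_0,s_0)$. Put $z^\sharp=\bar t+i\gamma\bar\tau$. On $V$ we have $F(z,s)=F(z^\sharp,\bar s)=0$. Also

$$
z-\overline{z^\sharp}=2i\gamma\tau,\qquad \Im z+\Im z^\sharp=2\gamma\Re\tau>0. \tag{16}
$$

The function $h(s)=\Re(s-s_0/2)^{\pi/\theta}$ is positive and harmonic inside $\Sigma$, and it vanishes on the boundary. Let $M(R)$ be its maximum over the points of $V$ with $s\in\Sigma$ and $|z|,|z^\sharp|\le R$. By (16), for large $R$,

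$$
0<M(R)\le CR^k,\qquad k=\pi/(\gamma\theta).
$$

Choose $L\ge1$ with $20e^{-L/2}\le(L+2)^{-k}$, and take $A=L+2$. Let $\mathcal B$ be the set of points of $V$ satisfying

$$
s\in\Sigma,\qquad|\Re z|,|\Re z^\sharp|\le LR,\qquad\Im z,\Im z^\sharp\le2R.
$$

By (16), both imaginary parts are also at least $-2R$. Thus $\mathcal B$ is compact, and on it $|z|,|z^\sharp|,|\tau|\le AR$.

Choose a smooth $\Phi\ge0$ with compact support in $\{\Im\zeta>1\}$, equal to one on the segment $[-L,L]+2i$. Put

$$
\Theta(\zeta)=\frac{\Re\cosh(\zeta/2)}{\cosh(L/2)\cos1}+\Phi(\zeta).
$$

On the rectangle $|\Re\zeta|\le L$, $|\Im\zeta|\le2$, this function is nonnegative. It is at least one on the top and on the two vertical sides. Hence

$$
h(s)/M(AR)\le\Theta(z/R)+\Theta(z^\sharp/R)
$$

on the boundary of $\mathcal B$ relative to $V$.

Replace the two $\Phi$ terms by $\Re H_R(z,s)$ and $\Re H_R(z^\sharp,\bar s)$. By Lemma 2, this changes the right side by $o(1)$ on $\mathcal B$ and makes it pluriharmonic. The maximum principle then gives the inequality throughout $\mathcal B$, up to $o(1)$.

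Where $|z|,|z^\sharp|\le R$, the right side is at most $9e^{-L/2}$. So, for all large $R$,

$$
M(R)\le10e^{-L/2}M(AR)\le\tfrac12A^{-k}M(AR).
$$

Iterating gives $M(A^nR)\ge2^nA^{nk}M(R)$. This contradicts the bound $M(R)\le CR^k$. ∎

## Appendix B. Proof of the Ridge Inversion Theorem

We combine Theorem 1 with Beurling's compactness method [15] and a selection of good intervals as in [14].

Multiply $\Psi(s\omega)/2$ by a smooth cutoff that equals one near $\Omega$ and has compact support in $(0,\infty)$. This writes $W_x(\cdot,s)=x_+*\varphi_s$, with kernels $\varphi_s$ that depend continuously on $s$ in the Schwartz space. The upper bound in (5) is Young's inequality for the kernel $\max_{s\in S}|\varphi_s|$.

For the lower bound, let $I_n=[nT,(n+1)T]$ and $e_n=\int_{I_n}|x_+|^2$. Call $n$ *good* if $e_{n+j}\le8j^2e_n$ for all $j\ne0$. Any other $n$ satisfies $e_n\le\sum_{j\ne0}e_{n+j}/(8j^2)$. Those indices carry at most a fraction $\pi^2/24<1/2$ of the energy. It therefore suffices to prove a uniform lower bound on each good interval.

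After translation and normalization, we may work in the family $\mathcal F$ of functions with spectrum in $\Omega$, with $e_0=1$, and with $e_j\le8j^2$ for $j\neq0$. Convolution with a reproducing Schwartz kernel gives

$$
|x_+(t)|+|x_+'(t)|\le C(1+|t|)\quad\text{on }\mathcal F.
$$

So $\mathcal F$ is compact under locally uniform convergence. Such convergence implies uniform convergence of the transforms on $I_0\times S$.

Suppose there were $x^{(j)}_+\in\mathcal F$ and sets $E_j\subset I_0$ of measure at least $\eta T$ with

$$
\int_{E_j}\min_S|W_{x^{(j)}}|^2\to0.
$$

Pass to a limit $x_+\in\mathcal F$ and put $m(t)=\min_S|W_x(t,s)|$. Then $\int_{E_j}m^2\to0$. The limit is nonzero and tempered, and it has a spectral gap. By Theorem 1, $m$ has only finitely many zeros in $I_0$. For small $\delta$, the set $\{m<\delta\}\cap I_0$ thus has measure below $\eta T/2$. This gives $\int_{E_j}m^2\ge\delta^2\eta T/2$, a contradiction.

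For the last assertion, demodulate by $\omega_c$ and measure time in units of $T$. Write $\omega=\omega_c(1+\xi/P)$ and $s=(\omega_\psi/\omega_c)(1+\sigma/P)$. The band and the scale range both become $[-B,B]$. The multiplier satisfies

$$
\tfrac12\Psi\big(\omega_\psi(1+\xi/P)(1+\sigma/P)\big)\to e^{-(\xi+\sigma)^2/2}\qquad(P\to\infty),
$$

with all derivatives, on $|\xi|\le3B/2$ and $|\sigma|\le B$. With a fixed cutoff, the kernels therefore depend continuously on $P$ in the compact range $[2B,\infty]$.

At $P=\infty$, the transform of a nonzero signal is $e^{-\sigma^2/2}$ times a nonzero entire function of $t+i\sigma$. Its zeros are again isolated. The preceding argument now applies with $P$ also passing to a convergent subsequence. ∎

## Appendix C. Proof of the Ridge Shape Theorem

### A. The Ridge Equation

Let $\kappa=\gamma$ for amplitude ridges and $\kappa=1$ for phase ridges. Put $\tau=s^\gamma$, $c_k=\omega_k^\beta x_k$, and

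$$
e_k=e^{i\omega_kt-\omega_k^\gamma\tau},\qquad u=\sum_kc_ke_k,\qquad v=\sum_k\omega_k^\kappa c_ke_k.
$$

Since $\gamma>1$, these series converge absolutely and locally uniformly for $t\in\mathbb C$ and $\Re\tau>0$. The transform is a constant times $s^\beta u$. Both conditions in (4) take the form

$$
\Re(v/u)=(\omega_\psi/s)^\kappa. \tag{17}
$$

Write $u^*(t,\tau)=\overline{u(\bar t,\bar\tau)}$, and similarly for other functions. Ridge points are then zeros of the holomorphic function

$$
\mathcal G=vu^*+uv^*-\varepsilon(\tau)uu^*,\qquad\varepsilon(\tau)=2\omega_\psi^\kappa\tau^{-\kappa/\gamma}. \tag{18}
$$

Since $\mathcal G^*=\mathcal G$, its zero set is invariant under conjugation. Below we write $\sigma=\Re\tau$ and $y=-\Im t$.

### B. Branches at Large Scale

We use the classical comparison of dominant terms in an exponential sum [22].

**Lemma 3.** *For each $K>0$ there is $\sigma_K>0$ with the following property. Every zero of $\mathcal G$ with $\sigma>\sigma_K$ and $0\le y\le K\sigma$ lies on one of countably many holomorphic graphs of zeros, called branches,*

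$$
t=z(\tau)-im\tau,\qquad\Re\tau>\sigma_K.
$$

*Each branch has $m>0$, and there are constants $z_\infty$ and $d\ne0$ with*

$$
z(\tau)-z_\infty\sim d\,\tau^{-\kappa/\gamma}\qquad\text{as }\tau\to+\infty\text{ through real values}. \tag{19}
$$

*Proof.* For $y\ge0$ and large $\sigma$, the first term dominates $u^*$ and $v^*$. So $u^*\ne0$ and $v^*/u^*=\omega_0^\kappa+O(e^{-c\sigma})$, where $c$ denotes a positive constant. For a single tone there are no zeros at large $\sigma$, and there is nothing to prove.

Otherwise consider the slopes

$$
m_k=\frac{\omega_{k+1}^\gamma-\omega_k^\gamma}{\omega_{k+1}-\omega_k}.
$$

They increase strictly, and tend to infinity if there are infinitely many. Choose $0=n_0<m_0<n_1<m_1<\cdots$, taking the last $n_k$ to be infinite if the spectrum is finite. Finitely many of the regions $n_k\le y/\sigma\le n_{k+1}$ cover the range in question.

Now $|e_j|=e^{\omega_jy-\omega_j^\gamma\sigma}$. In the $k$th region, convexity gives

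$$
|e_j/e_k|\le e^{-c(\omega_k-\omega_j)\sigma}\quad(j<k),\qquad
|e_j/e_{k+1}|\le e^{-c(\omega_j^\gamma-\omega_{k+1}^\gamma)\sigma}\quad(j>k+1).
$$

Put $A_j=\omega_j^\kappa+\omega_0^\kappa$, $z=t+im_k\tau$, and

$$
\zeta=\frac{c_{k+1}e_{k+1}}{c_ke_k}=\frac{c_{k+1}}{c_k}e^{i(\omega_{k+1}-\omega_k)z}.
$$

Then, uniformly in $\Re t$ and $\Im\tau$,

$$
\frac{\mathcal G}{u^*c_ke_k}=(A_k-\varepsilon)+(A_{k+1}-\varepsilon)\zeta+O\big(e^{-c\sigma}(1+|\zeta|)\big).
$$

At a zero we therefore have

$$
\zeta=-\frac{A_k-\varepsilon}{A_{k+1}-\varepsilon}+O(e^{-c\sigma}). \tag{20}
$$

So $z$ is close to one of the points $z_\infty$ at which $\zeta=-A_k/A_{k+1}$. These points form a horizontal arithmetic progression. Small disks of a fixed radius around them lie in the $k$th region when $\sigma$ is large. By Rouché's theorem, each disk contains exactly one zero $z(\tau)$, which depends holomorphically on $\tau$. The fraction in (20) has nonzero derivative at $\varepsilon=0$, which gives (19). ∎

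**Lemma 4.** *Let $V$ be an irreducible component of $\{\mathcal G=0\}$ on which $\tau$ is not constant. Then $V$ or its conjugate contains a branch.*

*Proof.* We first establish a Phragmén–Lindelöf principle on $V$. Fix $\sigma_0>0$ and consider the holomorphic function

$$
J(t,\tau)=\frac{\mathcal G(0,\tau)-\mathcal G(t,\tau)}{t\tau}.
$$

The function $\mathcal G$ is bounded for $|t|\le2$ and $\sigma\ge\sigma_0$. On $V$ we have $tJ=\mathcal G(0,\tau)/\tau$. Hence $J$ is bounded on $V\cap\{\sigma\ge\sigma_0\}$ and tends to zero at infinity there. Also $\mathcal G(0,\tau)\ne0$ for large real $\tau$, so $J$ has only isolated zeros on $V$.

Let $D$ be a closed subset of $V\cap\{\sigma\ge\sigma_0\}$. Let $h$ be a real affine function that is bounded above on $D$ and nonpositive on its boundary relative to $V$. Apply the maximum principle to $h+\delta\ln|J|$ and let $\delta\downarrow0$. This gives $h\le0$ on $D$.

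Now suppose the lemma is false. A component that meets a branch far enough out contains it, because the branch is locally the whole zero set. By Lemma 3 and conjugation, for each $K$ the set $V$ has no point with $\sigma>\sigma_K$ and $|y|\le K\sigma$.

Put $\sigma'=\sigma_1+1$. The two sets $V\cap\{\sigma\ge\sigma',\ \pm y\ge0\}$ then have their relative boundaries in $\{\sigma=\sigma'\}$. On each of them, $K(\sigma-\sigma')-|y|$ is affine, bounded above, and nonpositive on the boundary. So it is nonpositive throughout. Letting $K\to\infty$ shows that $\sigma\le\sigma'$ on $V$.

We may now apply the principle to $h=\sigma-\sigma_0$ on $V\cap\{\sigma\geq\sigma_0\}$. It gives $\sigma\le\sigma_0$ on $V$ for every $\sigma_0>0$, which is impossible. ∎

### C. Comparison of Two Signals

Tildes denote quantities belonging to $\tilde x$. The common zero set of $\mathcal G$ and $\tilde{\mathcal G}$ has locally finitely many components. One of them, $V$, contains infinitely many of the points $(t_n,s_n^\gamma)$. It is a curve on which $\tau$ is not constant. By Lemma 4 and conjugation, both functions vanish on a branch $t=z(\tau)-im\tau$ of $\mathcal G$.

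In case (ii), apply Lemma 3 to $\tilde{\mathcal G}$ with $K>m$. Far out, this branch must coincide with a branch of $\tilde{\mathcal G}$. Then (19) holds with both exponents $1$ and $1/\gamma$, a contradiction.

In case (i), the term $\varepsilon$ cancels from the combination

$$
\mathcal H\equiv\mathcal G\tilde u\tilde u^*-\tilde{\mathcal G}uu^*=(vu^*+uv^*)\tilde u\tilde u^*-(\tilde v\tilde u^*+\tilde u\tilde v^*)uu^*.
$$

Substitute $t=z-im\tau$. The terms of the individual series then carry factors $e^{-(\omega^\gamma\mp m\omega)\tau}$. Since $\gamma>1$, the rates $\omega^\gamma\mp m\omega$ tend to infinity with $\omega$. Grouping terms therefore gives

$$
\mathcal H=\sum_jQ_j(z)e^{-\mu_j\tau}.
$$

Here the $\mu_j$ increase strictly and have no finite limit point, and each $Q_j$ is a finite sum of exponentials.

Suppose some $Q_j$ is not identically zero, and take the first such. Since $\mathcal H$ vanishes on the branch, absolute convergence gives $Q_j(z(\tau))=O(e^{-c\tau})$ for real $\tau\to\infty$. But $Q_j$ vanishes to at most finite order at $z_\infty$. By (19), $|Q_j(z(\tau))|$ is then bounded below by a negative power of $\tau$. This contradiction shows that $\mathcal H\equiv0$.

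For large real $\tau$, the functions $u$ and $\tilde u$ have no zeros in $\Im t\ge0$. The function $v/u-\tilde v/\tilde u$ is bounded and holomorphic there. Since $\mathcal H\equiv0$, its real part vanishes on the real axis, so it is an imaginary constant. Its limit as $\Im t\to\infty$ is the real number $\omega_0^\kappa-\tilde\omega_0^\kappa$. Hence

$$
\omega_0=\tilde\omega_0,\qquad v/u=\tilde v/\tilde u.
$$

For $\kappa=1$, this says that $\tilde u/u$ does not depend on $t$. For $\kappa=\gamma$, it says that $\tilde u/u$ does not depend on $\tau$, and so equals its limit $\tilde c_0/c_0$ as $\tau\to\infty$. In either case $\tilde u$ is a constant multiple of $u$ at a fixed large $\tau$. Comparing Fourier coefficients completes the proof. ∎

## Appendix D. Construction of the Counterexamples

### A. A Curve of Zeros

Let $\gamma>3/2$. We show that there are $c>0$ and $\alpha\in\mathbb C$, with $\Re\alpha$ as large as desired, such that

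$$
\int_0^\infty\omega^{\alpha-1}e^{ic\omega-\omega^\gamma}d\omega=0. \tag{21}
$$

Given these, take $X(\omega)=\omega^{\alpha-\beta-1}e^{-\omega^\gamma}$ for $\omega>0$, extended by conjugate symmetry. On the curve $t=c(1+s^\gamma)^{1/\gamma}$, a change of variable turns (2) into a multiple of (21). This proves Theorem 4(i).

For $\Re a>0$ and $N\ge1$, put

$$
I_N(a)=\int_{\mathbb R}\exp\big\{N(aw+ie^w-e^{\gamma w}/\gamma)\big\}\,dw.
$$

This is a nonzero multiple of the integral in (21), with $\alpha=Na$ and $c=N(\gamma/N)^{1/\gamma}$. Its saddle points satisfy

$$
a=\mathcal A(w)\equiv e^{\gamma w}-ie^w.
$$

Let $w_0$ be real and $a=\mathcal A(w_0)$. The exponent is stationary at $w_0$, and its real part has a unique nondegenerate maximum there. By Laplace's method, $N^{-1}\ln|I_N(a)|$ has a finite limit, and

$$
\frac{I_N'(a)}{NI_N(a)}\to w_0. \tag{22}
$$

The derivative $\mathcal A'$ vanishes at $w_c=\rho_c+i\vartheta_c$, where

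$$
\rho_c=-\frac{\ln\gamma}{\gamma-1}<0,\qquad\vartheta_c=\frac\pi{2(\gamma-1)}\in(0,\pi).
$$

The inclusion $\vartheta_c\in(0,\pi)$ is where $\gamma>3/2$ is used. We have

$$
\Re\mathcal A(\rho+i\vartheta)=e^\rho\big(\sin\vartheta+e^{(\gamma-1)\rho}\cos\gamma\vartheta\big).
$$

This is positive for $\vartheta=\vartheta_c$ and $\rho<0$, because $\cos\gamma\vartheta_c=-\sin\vartheta_c$. It is also positive for all $0\le\vartheta\le\vartheta_c$ when $\rho$ is sufficiently negative. So a compact path, running left and then down, joins $w_c$ to the real axis within $\{\Re\mathcal A>\delta\}$ for some $\delta>0$.

Suppose $I_N$ had no zeros in $\Re a>\delta$ along a sequence $N\to\infty$. The functions $N^{-1}\ln|I_N|$ would be harmonic there, locally uniformly bounded above, and convergent at one point. By Harnack's inequality and Montel's theorem, a subsequence of $I_N'/(NI_N)$ would converge to a holomorphic function $\Lambda$.

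By (22), $\Lambda(\mathcal A(w))=w$ for real $w$ near the end of the path. By analytic continuation, this holds near the whole path. Differentiating at $w_c$ gives $0=1$. Hence $I_N$ has a zero with $\Re a>\delta$ for every large $N$, which proves (21) with $\Re\alpha>N\delta$. ∎

### B. Cauchy Ridges of the Same Shape

For $\gamma=1$ and period $2\pi$, the transform is a constant times $s^\beta f(\zeta)$, where $\zeta=e^{it-s}$ and $f$ is holomorphic in the unit disk. Any bounded such $f=\sum_{k\ge1}f_k\zeta^k$ arises in this way, from $x_+=\sum k^{-\beta}f_ke^{ikt}$. With $g=\zeta f'/f$,

$$
\partial_s\ln|W_x|=\beta/s-\Re g,\qquad\partial_s^2\ln|W_x|=-\beta/s^2+\Re(\zeta g'). \tag{23}
$$

Put $\eta=\zeta-3/5$ and $w=9/25-\eta^2$. On the chord $\Re\eta=0$ of the disk, $w=e^{-2s}$. The function

$$
\chi(\eta)=\frac1{\ln w}-\frac1{w-1}
$$

is holomorphic and even in $|\Re\eta|<3/5$, and real on both axes.

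Let $g_0$ be twice the Cauchy integral of $\chi$ over the right half of the boundary of the rectangle $|\Re\eta|\le1/2$, $|\Im\eta|\le2$. It is holomorphic near the closed disk $|\zeta|\le1$ and real for real $\eta$. Inside the rectangle, $g_0(\eta)+g_0(-\eta)=2\chi(\eta)$. Hence $\Re g_0=\chi$ on the chord.

For real $b_0,b_1,b_3$, the function

$$
g=-2\beta g_0+\frac{2\beta+4\beta\eta}{1-w}+ib_0+b_1\eta+b_3\eta^3
$$

therefore has real part $\beta/s$ on the chord. Given $b_1$, choose $b_0$ and $b_3$ so that $g=1$ at $\zeta=0$, and set

$$
f(\zeta)=\zeta\exp\int_0^\zeta\frac{g-1}{\zeta'}\,d\zeta'.
$$

The only singularities of the integrand on the closed disk are simple poles at $(3\pm4i)/5$. Their residues have real part $\beta/5>0$, so $f$ is bounded.

By (23), the scale derivative vanishes on the curve $e^{-s}\cos t=3/5$. The second derivative is negative on this curve near $t=0$ whenever $b_1$ is sufficiently negative. Two such values of $b_1$ give different functions $g$. They therefore give non-proportional analytic signals with a common non-horizontal ridge arc. ∎
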